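# The number of simulations needed to estimate duopoly profits under demand uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many simulation runs are needed to estimate the Markov perfect equilibrium profits of two firms over a finite horizon. The firms have quadratic action costs and steer a scalar stochastic differential equation (SDE) with small constant volatility $\sigma$. The drift is affine in the actions, its coefficients are unknown Lipschitz functions of time and state, and runs have independent noise. Suppose that near the starting point the equilibrium is interior and analytic, uniformly in $\sigma$, and that the firms push the state in opposite directions. We prove that every reliable procedure then needs $\exp(c/\sigma^2)$ runs to reach a small fixed accuracy. A simple algorithm uses $\exp(C/\sigma^2)$ runs when the marginal values are bounded. It uses polynomially many when the noise-free game has a smooth interior solution with aligned marginal values. For a constant-volatility version of the Prasad–Sethi advertising game, the cost is $\exp(\Theta(\sigma^{-2}))$ for every horizon. For a Bass pricing duopoly with a short horizon, the cost is polynomial if unit costs are equal, and exponential at certain states near the sales peak if they differ.

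*Keywords:* simulation optimization; Bass model; stochastic differential game; Markov perfect equilibrium; sample complexity

## 1. Introduction

A firm that launches a product rarely has the market to itself. Each sale feeds word of mouth and also removes a customer from the pool, and the rival feels both effects. Demand is noisy, and its law of motion is seldom known in closed form. It is therefore attractive to compute market outcomes from simulated or observed trajectories, without committing to a parametric model.

For a monopolist, Chakravarty et al. (2014) gave such a method, based on smoothed functional gradient estimates. They proposed extending simulation-based optimization to the equilibria of stochastic differential games, and named the duopoly of Prasad and Sethi (2004) as an example. The prospects look good. The state is one-dimensional, and nondegenerate noise makes the finite-horizon equilibrium unique and continuous in the data.

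In this paper, we show that the extension meets an exponential barrier. We consider games with quadratic action costs, constant volatility $\sigma$, and a nonparametric, time-dependent drift. If the state is a fraction of a market of $M$ customers, sampling noise has $\sigma^2$ of order $1/M$, so small $\sigma$ means a large market.

The cost depends on the signs of the firms' marginal values of the state. Where these are opposite, and the equilibrium is interior and analytic uniformly in $\sigma$, every reliable procedure needs $\exp(c/\sigma^2)$ runs to estimate the equilibrium profits to a small fixed accuracy. This bound holds on the given game, and not merely on a worst case. Its order is sharp when the marginal values are bounded. If instead the noise-free game has a smooth interior solution with aligned marginal values, polynomially many runs suffice (Theorem 2).

The lower bound comes from an explicit construction (Theorem 1). A change of size $\exp(-c/\sigma^2)$ in the drift makes the unique equilibrium oscillate, and raises both profits by an amount independent of $\sigma$. Linear instability alone does not give this, because rapid oscillations that last only a short time barely affect profits. We show that the oscillation saturates and persists for a time independent of $\sigma$, even though the coefficients vary with time and state.

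Section 2 reviews the models and earlier work. Section 3 formulates the problem, and Section 4 gives the algorithm. The bounds are proved in Section 5 and applied to advertising and pricing in Section 6. Section 7 concludes. A computation for the Bass model is in the Appendix.

## 2. The Bass model and competitive extensions

### 2.1. Pricing under uncertainty

In the model of Bass (1969), the fraction $x$ of adopters grows at rate $f(x)=(1-x)(p+qx)$. For $q>p>0$, this rate peaks at $x^*=(q-p)/(2q)$. Robinson and Lakhani (1975) multiplied it by a price response, and Raman and Chatterjee (1995) added Brownian noise. With price $p_r$ and constant volatility, the model optimized by Chakravarty et al. (2014) is

$$dX=f(X)(1-\gamma p_r)\,dt+\sigma\,dW. \tag{1}$$

### 2.2. Two duopoly models

Dockner and Jørgensen (1988) study price competition with diffusion and saturation effects. In the simplest competitive version of (1), two firms share the pool of customers and the word of mouth:

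$$dX=f(X)\big[(1-\gamma p_{r,1})+(1-\gamma p_{r,2})\big]dt+\sigma\,dW. \tag{2}$$

Firm $i$ has unit cost $c_i<1/\gamma$ and profit rate $(p_{r,i}-c_i)f(X)(1-\gamma p_{r,i})$.

The advertising game of Prasad and Sethi (2004) builds on Sorger (1989). Here $X$ is the market share of firm 1, $e_i$ is the advertising effort of firm $i$, and

$$dX=\big[\rho_1e_1\sqrt{1-X}-\rho_2e_2\sqrt X-\rho_0(2X-1)\big]dt+\sigma\,dW. \tag{3}$$

The profit rates $M_1X-c_1e_1^2$ and $M_2(1-X)-c_2e_2^2$ are discounted at rate $r$, and all parameters are positive. The known equilibrium has affine value functions and so does not depend on the noise. Prasad and Sethi let the volatility vanish at $0$ and $1$. We keep it constant and modify the coefficients outside a compact subinterval of $(0,1)$, as described in Section 6.

### 2.3. Stability and learning of equilibria

The closest earlier work is by Bressan and Shen (2004); see also Bressan (2011). They showed that the Hamilton–Jacobi system of a deterministic game can fail to be hyperbolic and is then ill posed. They also obtained special chattering solutions from vanishing viscosity approximations. The linear instability used below is theirs. Related instabilities were found by Cardaliaguet (2007) for equilibrium payoffs of a deterministic game on the line, and by Bressan and Wang (2012) for best reply maps. Budd et al. (1993) observed self-reinforcing patterns of effort in numerical solutions of a duopoly model. These works do not bound the number of simulations.

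On the statistical side, uniform estimates of payoffs yield approximate equilibria (Areyan Viqueira et al., 2019). In finite games, an approximate equilibrium can be far from every exact one (Etessami and Yannakakis, 2010). We obtain an exponential gap between the simulation costs of the two tasks in (2) and (3), for open sets of parameters.

## 3. Problem formulation

All coefficients are functions of the time to go $s=T-t$ and the state $x\in\mathbb R$. Firm $i$ chooses an action $u_i$ in a compact interval $U_i(s,x)$. The state and payoffs are

$$dX=(b+g_1u_1+g_2u_2)\,dt+\sigma\,dW,\qquad J_i=E\Big[\int\big(h_i-\tfrac12u_i^2\big)dt+G_i(X(T))\Big]. \tag{4}$$

Both models above take this form after an affine change of the actions. We let $0<\sigma\le1$, put $\nu=\sigma^2/2$, and write $i'$ for the rival of $i$.

Throughout, $b$, $g_i$ and the end points of $U_i$ are bounded by $L$. These functions, $h_i$ and $G_i$ are $L$-Lipschitz, and $U_i$ has length at least $1/L$. None of them depends on $\sigma$. The letters $c,C$ denote positive constants independent of $\sigma$.

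A *Markov perfect equilibrium* is a pair of Borel strategies $u_i(s,x)$ that are best replies to each other from every starting point. Its values $V=(V_1,V_2)$ are unique (Lemma 1) and solve

$$V_s=\nu V_{xx}+H(s,x,V_x),\qquad V(0,\cdot)=G, \tag{5}$$

$$H_i(P)=h_i-\tfrac12\hat u_i^2+P_i(b+g_1\hat u_1+g_2\hat u_2),\qquad \hat u_i=\Gamma_i(g_iP_i), \tag{6}$$

where $\Gamma_i$ is the projection onto $U_i$. The *residual* of a function $\hat V$ is $\hat V_s-\nu\hat V_{xx}-H(\hat V_x)$. Since the actions are bounded,

$$|H_i(P)-h_i|\le C(1+|P_i|),\qquad |H(P)-H(P')|\le C(1+|P'|)\,|P-P'|. \tag{7}$$

Put $m_i=g_i^2$. Where the projections are inactive, $H_i=h_i+bP_i+\frac12m_iP_i^2+m_{i'}P_1P_2$. There $H(P+z)=H(P)+\mathsf Az+Q(z)$, with

$$\mathsf A=\begin{pmatrix}B&m_2P_1\\ m_1P_2&B\end{pmatrix},\quad B=b+m_1P_1+m_2P_2,\quad Q_i(z)=\tfrac12m_iz_i^2+m_{i'}z_1z_2. \tag{8}$$

The analyst knows $\sigma,h_i,G_i$ and $U_i$. About the *drift* $\mathbf b=(b,g_1,g_2)$, the analyst knows only that it lies in the set $\mathcal B$ of triples that are bounded by $2L$ and are $2L$-Lipschitz.

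In one *run*, the analyst chooses a starting point and nonanticipating actions for both firms, and observes the whole path of $X$. Each run has fresh, unobserved noise. A *procedure* chooses runs adaptively, decides when to stop, and may use unlimited computation.

Fix a starting point $(s_1,x_1)$ with $0<s_1\le T$, a firm $i$, and an accuracy $\Delta\in(0,1]$. A procedure is *$\Delta$-reliable* if, for every drift in $\mathcal B$, with probability at least $0.9$ it stops and reports $V_i(s_1,x_1)$ to within $\Delta$.

## 4. A sequential simulation-based algorithm

### 4.1. Drift estimation

Given $\eta\le1/2$, we estimate the drift on $[0,T]\times I_\eta$, where $I_\eta=[x_1-\Lambda_\eta,x_1+\Lambda_\eta]$ and $\Lambda_\eta=1/\eta$.

Take a grid of mesh $c\eta$ with $s>0$. From each grid point, apply three pairs of strategies for a time $h=c\eta^2$: both firms at the lower end of $U_i$, and then each firm in turn at its upper end. The three resulting drift values determine $b,g_1,g_2$.

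The increment of $X$ divided by $h$ has mean within $C\sqrt h$ of the drift value at the grid point. It is a bounded variable plus a Gaussian of variance at most $1/h$. We average $C\eta^{-4}\log(1/\eta)$ runs at each of the $O(\eta^{-3})$ grid points. By a union bound, at most $C\eta^{-8}$ runs give an estimate of $\mathbf b$ with uniform error at most $\eta$ on $[0,T]\times I_\eta$, except with probability $\eta/10$.

### 4.2. The algorithm procedure

**Algorithm 1.** For $n=1,2,\dots$:

1. Put $\eta_n=2^{-n}$ and estimate the drift as in Section 4.1.
2. Let $\mathcal B_n$ be the set of drifts in $\mathcal B$ that are within $\eta_n$ of the estimate on $[0,T]\times I_{\eta_n}$.
3. If $\mathcal B_n$ is nonempty and the values $V_i(s_1,x_1)$ of its members differ by at most $\Delta$, report one of them and stop.

With probability at least $0.9$, the true drift belongs to every $\mathcal B_n$. The first $n$ rounds use at most $C\eta_n^{-8}$ runs. We count only runs, and make no claim about the computational cost of step 3.

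**Remark 1.** Suppose two drifts differ by at most $\eta$. By Girsanov's theorem, the laws of one run have relative entropy at most $C\eta^2/\sigma^2$, and hence Hellinger distance at most $C\eta/\sigma$. Payoffs have bounded second moments about a common constant, so the payoff of any fixed strategy pair changes by at most $C\eta/\sigma$. Moreover, a path from $x_1$ leaves $I_\eta$ with probability at most $Ce^{-c/\eta^2}$. Thus a number of runs polynomial in $1/(\sigma\Delta)$ suffices for a monopolist's optimal profit, or for a strategy pair from which neither firm can gain more than $\Delta$ at $(s_1,x_1)$. The barrier below concerns the profits of the exact equilibrium.

## 5. Complexity analysis

We consider two alternative assumptions.

**Assumption 1 (conflict).** *There are $R_0,c_0>0$ and, for each small $\sigma$, a function $\bar V$ on $[s_1-R_0,s_1]\times[x_1-R_0,x_1+R_0]$ with the following properties.*

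(i) *$V-\bar V$, $V_x-\bar V_x$ and the residual of $\bar V$ are $O(e^{-c_0/\nu})$.*

(ii) *$b$, $g_i$ and $\bar V_x$ extend holomorphically in $x$ to the disc $|x-x_1|<R_0$. There they are bounded and Lipschitz in $(s,x)$, uniformly in $\sigma$.*

(iii) *As $\sigma\to0$, $\bar V_x(s_1,x_1)\to P^0$ with $P_1^0P_2^0<0$. At $(s_1,x_1)$, $g_i\ne0$ and $g_iP^0_i$ is interior to $U_i$.*

**Assumption 2 (alignment).** *System (5) with $\nu=0$ has a solution $V^0$ on $[0,s_1]\times\mathbb R$ with $V^0_{2,x}=\lambda V^0_{1,x}$. The functions $b,g_i,V^0_x,\lambda$ are bounded together with all their derivatives. Both $\lambda$ and $|g_i|$ have positive lower bounds, and $g_iV^0_{i,x}$ stays a fixed distance inside $U_i$.*

Parts (i) and (ii) of Assumption 1 say that the equilibrium is locally analytic, up to an exponentially small error. Part (iii) says that one firm gains from a higher state while the other loses, so that $\mathsf A$ has nonreal eigenvalues. Under Assumption 2, $\mathsf A$ can be symmetrized. Section 6 verifies both assumptions in examples.

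We begin with a classical fact (cf. Friedman, 1972), keeping track of its dependence on $\nu$.

**Lemma 1.** *For every drift in $\mathcal B$, system (5) has a unique solution with bounded gradient. It satisfies $|V|\le C(1+|x|)$ and $|V_x|\le C/\nu$. Up to null sets, the strategies $\Gamma_i(g_iV_{i,x})$ form the only Markov perfect equilibrium.*

*Proof.* Let $V^\flat$ solve (5) with $H$ replaced by $h$. Its gradient is bounded by $C$. By (7), Duhamel's formula for $E=V-V^\flat$ is a contraction in $W^{1,\infty}$ over short times. This gives local existence and uniqueness.

By (7), each $E_i$ solves a linear equation with bounded drift and bounded source. Hence $|E|\le C$ by the maximum principle. Duhamel's formula over time windows of length $\vartheta\nu$ gives

$$\sup|E_x|\le \frac{C}{\nu\sqrt\vartheta}+C\sqrt\vartheta\,\big(1+\sup|E_x|\big).$$

A small fixed $\vartheta$ yields the gradient bound, and with it global existence.

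Given any Borel strategy of the rival, the same argument solves a firm's own Bellman equation. By the Itô–Krylov formula (Krylov, 1980), this solution is the firm's value. A Markov strategy is optimal from every starting point exactly when it maximizes the Hamiltonian almost everywhere. The maximizer is unique and is given by (6), so equilibria correspond to solutions of (5). □

The next lemma limits how fast errors can grow.

**Lemma 2.** *Let $V$ solve (5) for a drift in $\mathcal B$.*

(a) *Let $|\hat V|,|\hat V_x|\le\Lambda$ on $[s_a,s_b]\times[x_a-R,x_a+R]$. Suppose that the residual of $\hat V$ is at most $\eta$ there, and that $|V-\hat V|+|V_x-\hat V_x|\le\eta$ at $s=s_a$. Then, for $|x-x_a|\le R/2$,*

$$|V-\hat V|+|V_x-\hat V_x|\le \frac{C_{R,\Lambda}}{\nu}\,e^{C(1+\Lambda)^2(s_b-s_a)/\nu}\big(\eta+e^{-R/(4\nu)}\big). \tag{9}$$

(b) *Let $|V_x|\le\Lambda$ everywhere. Let $\tilde V$ correspond to a drift in $\mathcal B$ that is within $2\eta$ of the first on $[0,T]\times I_\eta$. Then*

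$$|\tilde V-V|(s_1,x_1)\le\eta\,e^{C(1+\Lambda)^2/\nu}. \tag{10}$$

*Proof.* (a) Fix $x$ and put $E(\tau,\xi)=\nu^{-1}(V-\hat V)(s_a+\nu\tau,x+\nu\xi)$. By (7),

$$|E_\tau-E_{\xi\xi}|\le C(1+\Lambda)|E_\xi|+\eta .$$

Let $Y=E\,\chi(\nu\xi)/\cosh\xi$, where $\chi$ is smooth, equals 1 on $[-R/4,R/4]$, and vanishes outside $[-R/2,R/2]$. Lemma 1 bounds the terms containing derivatives of $\chi$, so

$$|Y_\tau-Y_{\xi\xi}|\le C(1+\Lambda)(|Y|+|Y_\xi|)+\eta+C_{R,\Lambda}\nu^{-1}e^{-R/(4\nu)}.$$

Apply Duhamel's formula on consecutive intervals of length $c(1+\Lambda)^{-2}$. On each, $\sup(|Y|+|Y_\xi|)$ is at most a constant times the sum of its initial value and the source bound. At $\tau=0$ it is $O(\eta/\nu)$. Iterating and setting $\xi=0$ gives (9).

(b) Argue in the same way at $x=x_1$, with no cutoff and no initial error, treating $V$ as an approximate solution of the second game. Its residual is at most $C(1+\Lambda)^2\eta$ on $I_\eta$ and at most $C(1+\Lambda)^2$ elsewhere. Outside $I_\eta$, the weight $1/\cosh\xi$ is at most $2e^{-1/(\eta\nu)}\le\eta$. This gives (10). □

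### 5.1. An oscillating solution under conflict

Let Assumption 1 hold, and put $y=x-x_1$. As long as $v_x$ is small, $\bar V+v$ has the same residual as $\bar V$ exactly when

$$v_s=\nu v_{xx}+\mathsf Av_x+Q(v_x), \tag{11}$$

where $\mathsf A$ is evaluated at $P=\bar V_x$.

Let $m_i^0$ and $B_0$ be the values of $m_i$ and $B$ at $(s_1,x_1,P^0)$. Label the firms so that $\alpha=m_1^0P_1^0$ and $\beta=-m_2^0P_2^0$ are positive. Set

$$\kappa=\sqrt{\alpha\beta},\qquad w=\sqrt\alpha+\mathrm i\sqrt\beta,\qquad \psi=\frac{m_1^0v_1}{\sqrt\alpha}+\mathrm i\,\frac{m_2^0v_2}{\sqrt\beta}.$$

Then (11) becomes

$$\psi_s=\nu\psi_{xx}+(B_0-\mathrm i\kappa)\psi_x+\mathcal Q(\psi_x)+\mathcal R(\psi_x),\qquad \mathcal Q(Z)=\tfrac18\big(3\bar wZ^2+2w|Z|^2-\bar w\bar Z^2\big). \tag{12}$$

Here $\mathcal R(Z)$ is a linear combination of $Z,\bar Z,Z^2,|Z|^2,\bar Z^2$. Its coefficients are holomorphic in $y$, and are $O(R)+o(1)$ for $|y|\le2R$ and $s\ge s_1-2R$.

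The wave $e^{\mathrm iky/\nu}$ has linear growth rate $k(\kappa-k)/\nu$. We take $k$ just below $\kappa$, and show that the quadratic term stops the growth at a small amplitude. We combine a Landau amplitude expansion with phase modulation (Whitham, 1974). The norms are of the type used by Duchon and Robert (1988). Truncation at an order that grows as the small parameter shrinks is a known way to get exponentially small errors (cf. Matthies, 2001).

Parameters are chosen in the following order:

1. a small $\varepsilon>0$;
2. $R\le R_0/3$, so small that the coefficients of $\mathcal R$ are at most $\varepsilon^4$ for small $\nu$;
3. any $\delta\in(0,\varepsilon^7R]$;
4. a sufficiently small $\nu$.

In Lemmas 3 and 4, constants are independent of all four parameters. Define

$$K=\lfloor\varepsilon^7R/\nu\rfloor,\qquad \tau=\frac{s-s_1+\delta}{\nu}\in\Big[-\frac\delta\nu,\frac\delta\nu\Big],$$

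$$\varrho(\tau)=Re^{-\nu\max(\tau,0)/\delta},\qquad \varpi(\tau)=\min\big(1,e^{\varepsilon^2\tau/2}\big).$$

We work with series $u=\sum_{n=0}^K\sum_{j\in\mathbb Z}u_{nj}(\tau)y^ne^{\mathrm ij\theta}$ in the real variables $y,\theta$. Products are truncated at degree $K$ in $y$, and $u_j$ denotes the $j$th Fourier coefficient. Put

$$\|u\|=\sum_{n,j}2^{|j|}\sup_\tau|u_{nj}(\tau)|\varrho(\tau)^n,\qquad [u]=\|u/\varpi\|,\qquad [u]_2=[u]+[u_{\theta\theta}].$$

Conjugation preserves these norms. By Cauchy's estimates, the coefficients of $\mathcal R$ have $\|\cdot\|\le2\varepsilon^4$. Finally, let

$$\mathsf d=\nu\partial_y,\qquad \mathcal Iu=\int_{-\delta/\nu}^\tau \mathsf du\;d\tau'.$$

**Lemma 3.**

(a) *$\|u\|\le[u]$, $\|uu'\|\le\|u\|\|u'\|$ and $[uu']\le\|u\|[u']$.*

(b) *$[\mathsf du]\le C\varepsilon^7[u]$ and $[\mathcal Iu]\le C\varepsilon^5[u]$.*

(c) *Suppose $u$ has only modes $j\ne0$ for which $\lambda_j\le-cj^2$. Then the solution of $\partial_\tau U_j=\lambda_jU_j+u_j$ with $U(-\delta/\nu)=0$ satisfies $[U]_2\le C[u]$.*

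*Proof.* Part (a) is the convolution inequality. The bound on $\mathsf d$ follows from $\nu n/\varrho\le e\,\varepsilon^7$ for $n\le K$.

For $\mathcal I$, consider the coefficient of degree $n\ge1$. Integration over negative times contributes a factor at most $(\nu n/R)(2/\varepsilon^2)\le2\varepsilon^5$. Integration over positive times contributes at most

$$\nu n\,\varrho(\tau)^{n-1}\int_0^\tau\varrho(\tau')^{-n}d\tau'\le\frac{\delta}{\varrho(\tau)}\le\frac{e\,\delta}{R}. \tag{13}$$

For (c), the function $\varrho^n/\varpi$ is nonincreasing. Variation of constants therefore gains a factor $1/|\lambda_j|$ in each coefficient. □

**Lemma 4.** *There is a function $v$ on $[s_1-2\delta,s_1]\times\{|y|\le R/6\}$ with the following properties.*

(i) *It satisfies (11) up to an error $C2^{-K}$, and $|v|+|v_x|\le C\varepsilon$.*

(ii) *For $s\le s_1-3\delta/2$, the functions $v,v_x$ and their Lipschitz constants are at most $C\nu^{-1}e^{-\varepsilon^2\delta/(4\nu)}$.*

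(iii) *$v_i(s_1,x_1)\ge c\,\varepsilon^2\delta-C\nu$ for $i=1,2$.*

(iv) *For $s\ge s_1-\delta$, each $v_{i,x}$ takes values above $c\varepsilon$ and below $-c\varepsilon$ on every $x$-interval of length $C\nu$.*

*Proof. Step 1: two-scale equations.* Let $k_0=\kappa+O(\varepsilon^2)$ solve $k_0(\kappa-k_0)=\varepsilon^2$. We seek a profile $\Phi$ with $\Phi_0=0$, together with three series independent of $\theta$: a complex mean slope $\mu$, a real wave number $k$, and a real frequency correction $\Omega$. Write

$$D=k\partial_\theta+\mathsf d,\qquad Z=\mu+D\Phi,\qquad F=DZ+(B_0-\mathrm i\kappa)Z+\mathcal Q(Z)+\mathcal R(Z).$$

We shall solve

$$\Phi_\tau+(B_0k_0+\Omega)\Phi_\theta=F-F_0,\qquad \mu=\mathcal IF_0,\qquad k=k_0+\mathcal I\Omega. \tag{14}$$

With $N=F-k_0^2\Phi_{\theta\theta}-(B_0-\mathrm i\kappa)k_0\Phi_\theta$, the first equation reads

$$\partial_\tau\Phi_j=\lambda_j\Phi_j-\mathrm ij\Omega\Phi_j+N_j,\qquad \lambda_j=jk_0(\kappa-jk_0),\qquad j\neq0. \tag{15}$$

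We have $\lambda_1=\varepsilon^2$, $\lambda_2=-2\kappa^2+O(\varepsilon^2)$ and $\lambda_{-2}=-6\kappa^2+O(\varepsilon^2)$. Also $\lambda_j\le-cj^2$ for $j\ne0,1$.

*Step 2: the amplitude expansion.* Put

$$c_+=-\frac{3\bar w}{16},\qquad c_-=\frac{\bar w}{48},\qquad \ell=\frac{5\kappa^2|w|^2}{48},\qquad a_*(\tau)=\frac{\varepsilon}{\sqrt{\ell\,(1+11e^{-2\varepsilon^2\tau})}}.$$

Then $a_*'=\varepsilon^2a_*-\ell a_*^3$ and $[a_*]\le C\varepsilon$. For $\tau\ge0$ we have $a_*\ge c\varepsilon$. Write

$$\Phi=ae^{\mathrm i\theta}+c_+a^2e^{2\mathrm i\theta}+c_-\bar a^2e^{-2\mathrm i\theta}+\Xi,\qquad a=a_*+\xi_1+\mathrm i\xi_2 .$$

Here $\xi_1,\xi_2$ are real and independent of $\theta$, and $\Xi$ has no modes $0$ or $1$. We require $\Omega=0$ for $\tau<0$ and $\xi_2=0$ for $\tau\ge0$. The unknowns range over the ball

$$[\xi_1],[\xi_2]\le\varepsilon^{3/2},\qquad [\Xi]_2\le\varepsilon^{11/4},\qquad [\Omega]\le\varepsilon^{5/2},\qquad [\mu],[k-k_0]\le\varepsilon^4. \tag{16}$$

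In Steps 2 and 3, $O(\cdot)$ is measured in $[\,\cdot\,]$. By Lemma 3, $N=\kappa^2\mathcal Q(\Phi_\theta)+O(\varepsilon^4)$ on this ball. Apart from $\Xi_\theta$, the modes $1,2,-2$ of $\Phi_\theta$ are $\mathrm ia$, $2\mathrm ic_+a^2$ and $-2\mathrm ic_-\bar a^2$. Substituting in $\mathcal Q$ gives

$$\begin{aligned}
N_0&=F_0=\tfrac14\kappa^2w|a|^2+O(\varepsilon^{15/4}),\\
N_1&=\tfrac12\kappa^2(wc_+-\bar w\bar c_-)|a|^2a+O(\varepsilon^{15/4})=-\ell|a|^2a+O(\varepsilon^{15/4}),\\
N_2&=2\kappa^2c_+a^2+O(\varepsilon^3),\qquad N_{-2}=6\kappa^2c_-\bar a^2+O(\varepsilon^3).
\end{aligned} \tag{17}$$

The remaining modes together are $O(\varepsilon^3)$. Two signs matter here. Since $\ell>0$, the wave saturates. Since $w$ has positive real and imaginary parts, both firms gain from it.

*Step 3: a contraction.* Define

$$\mathcal E=N_1+\ell\big(a_*^3+3a_*^2\xi_1+\mathrm ia_*^2\xi_2\big)=O(\varepsilon^{15/4}).$$

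Equation (15) for $j=1$ is equivalent to

$$\begin{aligned}
\partial_\tau\xi_1&=(\varepsilon^2-3\ell a_*^2)\xi_1+\operatorname{Re}\mathcal E&&\text{for all }\tau,\\
\partial_\tau\xi_2&=(\varepsilon^2-\ell a_*^2)\xi_2+\operatorname{Im}\mathcal E&&\text{for }\tau<0,\\
\Omega&=(\operatorname{Im}\mathcal E-\Omega\xi_1)/a_*&&\text{for }\tau\ge0.
\end{aligned} \tag{18}$$

For $j\ne0,1$, equation (15) becomes $\partial_\tau\Xi_j=\lambda_j\Xi_j+S_j$. The source $S_j$ is $N_j-\mathrm ij\Omega\Phi_j$, with the additional terms

$$\lambda_2c_+a^2-2c_+a\dot a\quad(j=2),\qquad \lambda_{-2}c_-\bar a^2-2c_-\bar a\,\overline{\dot a}\quad(j=-2).$$

Here $\dot a$ abbreviates $\varepsilon^2a-\mathrm i\Omega a+N_1$. By (17), the terms of order $\varepsilon^2$ cancel, so $S=O(\varepsilon^3)$.

We define a map on the ball (16). Evaluate $\mathcal E$ and $S$ at the current unknowns. Solve the two linear equations in (18) with $\xi_1(0)=\xi_2(0)=0$, and solve for $\Xi$ with $\Xi(-\delta/\nu)=0$. Update $\Omega,\mu,k$ by the right sides of (18) and (14).

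For $\tau\le0$, both linear rates in (18) are at least $3\varepsilon^2/4$. On this range $\varpi$ grows at rate $\varepsilon^2/2$ and $\varrho$ is constant. Solving backward from $\tau=0$ thus costs a factor at most $4\varepsilon^{-2}$.

For $0\le\tau'\le\tau$, the propagator of the first equation is at most $Ce^{-\varepsilon^2(\tau-\tau')}$, by the formula for $a_*$. Solving forward thus costs a factor $C\varepsilon^{-2}$. With Lemma 3, the new unknowns satisfy

$$[\xi_1],[\xi_2]\le C\varepsilon^{7/4},\qquad[\Xi]_2\le C\varepsilon^3,\qquad[\Omega]\le C\varepsilon^{11/4},\qquad[\mu],[k-k_0]\le C\varepsilon^7.$$

Each bound is at most $C\varepsilon^{1/4}$ times the corresponding radius in (16). After the exact cancellations above, the map is a sum of boundedly many real-multilinear terms of bounded degree, and the estimates hold term by term. Its Lipschitz constant, in the norm whose unit ball is (16), is therefore also $O(\varepsilon^{1/4})$. For small $\varepsilon$ it has a fixed point, which solves (14).

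*Step 4: return to the original variables.* Set

$$\phi=k_0y+\nu\int_{-\delta/\nu}^\tau(B_0k_0+\Omega)\,d\tau',\qquad \psi=\nu\int_{-\delta/\nu}^\tau F_0\,d\tau'+\nu\,\Phi(\tau,y,\phi/\nu).$$

Then $\phi_y=k$. With untruncated products,

$$\psi_x=\mu+D\Phi,\qquad \nu\psi_{xx}=D(\mu+D\Phi),\qquad \psi_s=F_0+\Phi_\tau+(B_0k_0+\Omega)\Phi_\theta .$$

The error in (12) is thus a series in $y$ and $\theta$, evaluated at $\theta=\phi/\nu$. Its norm $\|\cdot\|$, summed over all degrees, is bounded, because $\mathsf d$ acts only on polynomials of degree at most $2K$. By (14), its coefficients of degree below $K$ vanish. Since $R/6\le\varrho/2$, the error is at most $C2^{-K}$. The size bounds in (i) follow from (16).

For $\tau\le-\delta/(2\nu)$ we have $\varpi\le e^{-\varepsilon^2\delta/(4\nu)}$. The series $\Phi,\Phi_\tau,F_0,\mu,\mu_\tau$ are bounded in $[\,\cdot\,]$, and the weights $2^{|j|}$ control their $\theta$-derivatives pointwise. This gives (ii).

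By (17), the real and imaginary parts of $F_0$ are at least $c\varepsilon^2$ for $\tau\ge0$. Negative times contribute $O(\nu)$ to $\psi$. This gives (iii).

Finally, for $\tau\ge0$ we have $\psi_x=\mathrm i\kappa a_*e^{\mathrm i\phi/\nu}+O(\varepsilon^{3/2})$ and $\phi_y=\kappa+O(\varepsilon^2)$. This gives (iv). □

We now start this wave by an exponentially small change in the drift.

**Theorem 1.** *Under Assumption 1, there are $\Delta_0,c>0$ with the following property. For every small $\sigma$, there is a drift $\tilde{\mathbf b}\in\mathcal B$, within $e^{-c/\sigma^2}$ of $\mathbf b$ in the supremum and Lipschitz norms, whose equilibrium values satisfy*

$$\tilde V_i(s_1,x_1)\ge V_i(s_1,x_1)+3\Delta_0,\qquad i=1,2.$$

*In a fixed rectangle $[s_1-\delta,s_1]\times[x_1-c,x_1+c]$, the change in each firm's equilibrium action takes values above $c$ and below $-c$ on every $x$-interval of length $C\sigma^2$.*

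*Proof.* Take $v$ from Lemma 4. Let $\chi(s)$ be a smooth cutoff that vanishes near $s_1-2\delta$ and equals 1 for $s\ge s_1-3\delta/2$. Put

$$\hat V=\bar V+\chi v,\qquad P=\hat V_x,\qquad z=\chi'v+\chi(1-\chi)Q(v_x).$$

Since $P$ is close to $P^0$, its components stay away from zero and the projections are inactive. The residual of $\hat V$ is $z+O(2^{-K}+e^{-c_0/\nu})$. By Lemma 4(ii), $z$ and its Lipschitz constant are exponentially small.

Let $\zeta(y)$ be a smooth cutoff that equals 1 for $|y|\le R/7$ and is supported in $|y|<R/6$. Extend $z$ by zero to all times. Keep $g_2$ and the sign of $g_1$, and set

$$\tilde b=b+\zeta\Big(\frac{2z_1}{P_1}-\frac{z_2}{P_2}\Big),\qquad \tilde m_1=m_1+\frac{2\zeta}{P_1}\Big(\frac{z_2}{P_2}-\frac{z_1}{P_1}\Big).$$

The changes in $H_1(P)$ and $H_2(P)$ are, respectively,

$$(\tilde b-b)P_1+\tfrac12(\tilde m_1-m_1)P_1^2=\zeta z_1,\qquad (\tilde b-b)P_2+(\tilde m_1-m_1)P_1P_2=\zeta z_2.$$

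In the new game, $\hat V$ therefore has residual $O(2^{-K}+e^{-c_0/\nu})$ on $|y|\le R/7$.

The two games agree for $s\le s_1-2\delta$, so $\tilde V=V$ there. By Lemma 2(a), on $|y|\le R/14$,

$$|\tilde V-\hat V|+|\tilde V_x-\hat V_x|\le C\nu^{-1}e^{C_1\delta/\nu}\big(2^{-K}+e^{-c_0/\nu}+e^{-R/(28\nu)}\big).$$

The constant $C_1$ does not depend on $\delta$. Fix $\delta\le\varepsilon^7R$ with

$$C_1\delta<\min\big(\varepsilon^7R\log2,\;c_0,\;R/28\big).$$

The error then tends to zero with $\nu$, and both claims follow from Lemma 4(iii) and (iv). □

### 5.2. Stability under alignment

**Lemma 5.** *Under Assumption 2 and for small $\sigma$, put $\eta=\nu^5$. Every drift in $\mathcal B$ that is within $2\eta$ of $\mathbf b$ on $[0,T]\times I_\eta$ has values satisfying $|\tilde V-V^0|(s_1,x_1)\le C\nu$.*

*Proof.* We first reduce to a drift that is within $2\eta$ of $\mathbf b$ everywhere. Clip each coefficient to within $2\eta$ of the corresponding coefficient of $\mathbf b$. The result lies in $\mathcal B$ and is unchanged on $I_\eta$. By the proof of Lemma 2(b), with $\Lambda=C/\nu$, clipping changes the value at $(s_1,x_1)$ by at most $\exp(C\nu^{-3}-\nu^{-6})$, which is negligible.

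Evaluate $\mathsf A$ at $V^0_x$, and let $\mathsf S=\operatorname{diag}(\lambda m_1,m_2)$. Then $\mathsf S$ is uniformly positive definite and $\mathsf{SA}$ is symmetric. The linear symmetrizable systems

$$V^1_s=\mathsf AV^1_x+V^0_{xx},\qquad V^2_s=\mathsf AV^2_x+V^1_{xx}+Q(V^1_x),$$

with zero initial data, have solutions that are bounded with all derivatives. The function $\hat V=V^0+\nu V^1+\nu^2V^2$ has residual $O(\nu^3)$ in the perturbed game.

Let $E=\tilde V-\hat V$. Using (8) where $E_x$ is small and (7) elsewhere,

$$E_s=\nu E_{xx}+\mathsf AE_x+O\big(|E_x|^2+\nu|E_x|+\nu^3\big),\qquad E(0,\cdot)=0.$$

For any $x_2$, let $I(s)=\int E^\top\mathsf SE\,/\cosh(x-x_2)\,dx$. Integration by parts and the symmetry of $\mathsf{SA}$ give

$$I'\le CI+C\nu^6-\big(c\nu-C\sup|E|\big)\int\frac{|E_x|^2}{\cosh(x-x_2)}\,dx .$$

As long as $\sup|E|\le\nu^{3/2}$, Gronwall's inequality gives $I\le C\nu^6$. Since $|E_x|\le C/\nu$, we also have $I\ge c\nu|E(s,x_2)|^3$. Thus $\sup|E|\le C\nu^{5/3}<\nu^{3/2}$. By continuity in $s$, this bound holds up to $s_1$. □

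### 5.3. The number of runs

We can now state the main result.

**Theorem 2.**

(a) *Let Assumption 1 hold. There are $\Delta_0,c>0$ such that, for all small $\sigma$ and all $\Delta\le\Delta_0$, every $\Delta$-reliable procedure uses more than $\exp(c/\sigma^2)$ runs on the given game, with probability at least $3/4$.*

(b) *Algorithm 1 is $\Delta$-reliable. If $|V_x|\le\Lambda$ everywhere, it uses at most $\Delta^{-8}\exp(C(1+\Lambda)^2/\sigma^2)$ runs, with probability at least $0.9$.*

(c) *Let Assumption 2 hold. For each $\Delta$ and all small $\sigma$, Algorithm 1 uses at most $\sigma^{-C}$ runs, with probability at least $0.9$.*

*Proof.* (a) We use the two-point method (Tsybakov, 2009). Take $\tilde{\mathbf b}$ and $c$ from Theorem 1, and let $n=\lfloor e^{c/\sigma^2}\rfloor$. By Girsanov's theorem and the chain rule, the laws of the first $n$ runs under the two drifts have relative entropy at most $Cn\sigma^{-2}e^{-2c/\sigma^2}$. By Pinsker's inequality, their total variation distance is at most $0.05$ for small $\sigma$.

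Consider the event that the procedure stops within $n$ runs and reports a number within $\Delta$ of $V_i(s_1,x_1)$. Under $\tilde{\mathbf b}$ this is an error, so it has probability at most $0.1$. Under $\mathbf b$ it therefore has probability at most $0.15$. Any other report has probability at most $0.1$ under $\mathbf b$. Hence the procedure stops within $n$ runs with probability at most $1/4$.

(b) Work on the event that the true drift lies in every $\mathcal B_n$. Any report is then correct. All members of $\mathcal B_n$ are within $2\eta_n$ of the true drift on $[0,T]\times I_{\eta_n}$. By (10), the algorithm has stopped once $2\eta_ne^{C(1+\Lambda)^2/\nu}\le\Delta$. This gives the bound on the number of runs. By Lemma 1, a finite $\Lambda$ exists for every drift in $\mathcal B$, so the algorithm is reliable.

(c) Take $\sigma$ so small that the bound in Lemma 5 is at most $\Delta/2$. On the same event, the algorithm has stopped once $\eta_n\le\nu^5$. This takes at most $C\nu^{-40}$ runs. □

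## 6. Results for the advertising and pricing models

### 6.1. Competitive advertising

Put $k_i=\rho_i^2/(2c_i)$. The stationary Bellman equations of (3) have affine solutions $G_1,G_2$, with slopes $\beta_1$ and $-\beta_2$, where

$$M_i=\beta_i\big(r+2\rho_0+\tfrac12k_i\beta_i+k_{i'}\beta_{i'}\big).$$

These are the values found by Prasad and Sethi (2004). A solution with $\beta_1,\beta_2>0$ exists by Brouwer's theorem.

We use $G_i$ as terminal payoffs and measure money at the terminal date. Efforts lie in $[0,\bar e]$, where $\bar e$ exceeds the equilibrium efforts. The substitution $u_i=\sqrt{2c_i}\,e^{rs/2}e_i$ puts the game in the form (4), and $V=e^{rs}G$ solves (5) for every $\sigma$.

These formulas are used on an arbitrary interval $[x_-,x_+]\subset(0,1)$. Outside it, we freeze $b,g_i,U_i$ at the nearest end point and define $h_i$ so that $e^{rs}G$ still solves (5). The conditions of Section 3 then hold.

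**Corollary 1.** *In this game, fix any positive parameters, any horizon $s_1=T$, and any initial share $x_1\in(x_-,x_+)$. For every sufficiently small fixed $\Delta$, the number of runs needed for a $\Delta$-reliable estimate of either firm's equilibrium profit is $\exp(\Theta(\sigma^{-2}))$ as $\sigma\to0$.*

*Proof.* The marginal values $e^{rs}(\beta_1,-\beta_2)$ are bounded and have opposite signs. Assumption 1 holds with $\bar V=V$. Apply Theorem 2(a) and (b). □

### 6.2. Competitive pricing of a new product

Consider (2) with $q>p>0$. We use the Bass function $f$ on a compact subinterval of $(0,1)$ that contains $x^*$ in its interior. Outside it, we continue $f$ smoothly, bounded away from zero and bounded with all derivatives. Terminal payoffs are zero. Prices lie in a compact interval whose interior contains both myopic prices $(c_i+1/\gamma)/2$.

With $A_i=1-\gamma c_i$ and $u_i=\sqrt{2f/\gamma}\,(1-\gamma p_{r,i}-A_i/2)$, the game has the form (4), where

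$$b=\tfrac12(A_1+A_2)f,\qquad g_i=\sqrt{\gamma f/2},\qquad h_i=\frac{A_i^2f}{4\gamma}.$$

**Corollary 2.** *In this game, let the time to go $s_1>0$ be sufficiently small.*

(a) *If $c_1=c_2$, then for every $x_1$ and every fixed $\Delta$, polynomially many runs in $1/\sigma$ suffice.*

(b) *If $c_1\ne c_2$, there is an open interval of states $x_1$ near $x^*$ at which the exponential lower bound of Theorem 2(a) holds.*

*Proof.* With equal costs, a symmetric solution of the noise-free system is obtained from the scalar equation $V_s=h_1+bV_x+\frac32m_1V_x^2$. For short times, the method of characteristics gives a smooth solution with $V_x=O(s)$. Assumption 2 holds with $\lambda=1$, and Theorem 2(c) applies. For unequal costs, Assumption 1 is verified in the Appendix. □

**Remark 2.** The conflict in Corollary 2(b) comes from the passage from diffusion to saturation. Before the peak, both firms gain from an additional adopter. After it, both lose. With unequal costs, their marginal values change sign at different states, and in between they disagree.

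**Remark 3.** By Remark 1, the oscillating strategies of Theorem 1 can also be played in the unperturbed game. There, neither firm can gain more than $\exp(-c/\sigma^2)$ by deviating, from any starting point. Yet from $(s_1,x_1)$ both firms earn at least $2\Delta_0$ more than in the exact equilibrium. An exponentially small incentive to deviate therefore does not certify that computed profits are close to equilibrium profits.

## 7. Conclusions and future work

We bounded the number of simulations needed to estimate equilibrium profits in a class of stochastic duopolies with unknown nonparametric drift. Under the alignment assumption it is polynomial in $1/\sigma$. Under the conflict assumption it is at least $\exp(c/\sigma^2)$, and this order is attained when marginal values are bounded. The lower bound applies to every reliable procedure, including any built on smoothed functional estimates.

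Several questions remain. The two assumptions do not cover all games. In particular, our result for the Bass duopoly concerns short remaining horizons, and a full life cycle from launch is not covered. The perturbation depends on time and on $\sigma$, so the lower bound does not apply to an analyst who knows that the drift has an exact parametric form. We have not estimated the constants $\Delta_0$ and $c$, which may be small. Finally, it would be useful to treat volatility that vanishes at the boundary, and markets with more than two firms.

## Appendix: Conflict in the Bass duopoly

We verify Assumption 1 for the game of Section 6.2 with $c_1\ne c_2$. In this appendix $y=x-x^*$, so that $f=f_0-qy^2$ near $y=0$. The parameters $R,\delta,K$ are chosen afresh.

*Analytic approximation.* Choose $R$ so that $b,g_i,h_i$ are holomorphic on a neighborhood of the disc $|y|\le2R$. Let $H^\circ$ be the quadratic Hamiltonian obtained by dropping the projections. Use power series in $y$ truncated at degree $K=\lfloor R/\nu\rfloor$, with the norm

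$$\|u\|=\sum_n\sup_{0\le s\le\delta}|u_n(s)|\,(Re^{-s/\delta})^n .$$

As in Lemma 3 and (13), $\|\mathsf du\|\le e\|u\|$ and $\|\partial_y\int_0^su\,ds'\|\le(e\delta/R)\|u\|$. For small $\delta$, the equation

$$\bar P=\partial_y\bar V,\qquad \bar V=\int_0^s\big(\mathsf d\bar P+H^\circ(\bar P)\big)ds' \tag{A1}$$

is therefore a contraction on the unit ball, uniformly in $\nu$. Its solution satisfies $\|\bar P\|=O(\delta)$, so the actions are interior.

The residual of $\bar V$ has bounded norm and contains only degrees above $K$. It is thus $O(2^{-K})$ for $|y|\le R/6$. After decreasing $\delta$, Lemma 2(a) gives Assumption 1(i) for $|y|\le R/12$. Cauchy's estimates and (A1) give Assumption 1(ii).

Without truncation and without the term $\mathsf d\bar P$, the same contraction gives a smooth noise-free solution $V^0$. Write $\|V^0_x\|=\sum_n t_n$, where $t_n$ is the contribution of degree $n$. The truncation of $V^0_x$ satisfies (A1) up to an error of norm at most

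$$t_K+C\sum_{n\le K}\nu n\,t_n .$$

Since $\nu n\le R$ in this sum, the error tends to zero by dominated convergence. Hence $\bar P\to V^0_x$. It remains to find points where $V^0_{1,x}V^0_{2,x}<0$.

*Opposite signs.* Put $k_i=A_i^2/4$, $\bar A=(A_1+A_2)/2$, $U=\bar Af_0$ and $V^0_i=k_iY_i/\gamma$. Then

$$Y_{i,s}=f\big[1+\bar AY_{i,y}+\tfrac14k_iY_{i,y}^2+\tfrac12k_{i'}Y_{1,y}Y_{2,y}\big],\qquad Y_i(0,\cdot)=0. \tag{A2}$$

Let $O_n$ denote a smooth function that vanishes to order $n$ at $(s,y)=(0,0)$. Differentiating (A2) gives $(\partial_s-U\partial_y)Y_{i,y}=-2qy+O_2$. Therefore

$$Y_{i,y}=\Pi+O_3,\qquad \Pi=-qs(2y+Us).$$

For each small $s>0$, the sum $Y_{1,y}+Y_{2,y}$ thus vanishes at some point $y(s)=-Us/2+O(s^2)$.

Subtracting the two equations in (A2) gives

$$(\partial_s-U\partial_y)(Y_1-Y_2)=\tfrac14f_0(k_2-k_1)\Pi^2+O_5.$$

Differentiating in $y$ and integrating along characteristics,

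$$Y_{1,y}-Y_{2,y}=f_0(k_2-k_1)q^2\int_0^s t^2(2y+2Us-Ut)\,dt+O_5 .$$

At $y=y(s)$ this equals

$$\tfrac1{12}f_0(k_2-k_1)q^2Us^4+O(s^5),$$

which is nonzero for small $s>0$ because $k_1\neq k_2$. At that point $Y_{1,y}=-Y_{2,y}\ne0$. By continuity, the marginal values have opposite signs on an open interval around $x^*+y(s)$, and Assumption 1(iii) holds there. □
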